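\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\li}{\langle}
\newcommand{\ri}{\rangle}
\newcommand{\indic}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Spectral Bounds for Hilbert Embeddings of Random Objects via $k$-Median Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
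\maketitle

\begin{abstract}
The theory of distance-based methods for random objects depends on the eigenvalues of the centered distance kernel, whose decay is usually assumed. We derive this decay from the geometry of the distribution. For every distribution with a finite first moment on a separable Hilbert space of dimension $D\le\infty$, and every $k$, the optimal $k$-median cost lies between the sum of the eigenvalues from the $k$th onward and $C\sqrt{\min\{D,\log(4k)\}}$ times that sum. The constant $C$ is universal, and the order of the factor is optimal for all $D$ and $k$. Similar bounds hold for powers of the norm below two, Laplace-type kernels and Fisher--Rao distances. On an arbitrary space of negative type, we bound the worst-case ratio from both sides through an inequality for finite point sets. As a consequence, decay of order $j^{-a}$ with $a>1$ forces a Hilbert-valued object to lie in a set of finite Hausdorff dimension, and exponential decay forces dimension zero. The same is true for every Mat\'ern kernel. For Gaussian functional data whose covariance eigenvalues follow a power law, we find the exact asymptotics of the spectral tail. For Brownian motion in $L^2[0,1]$, the variance left after $p$ coordinates is asymptotic to $\sqrt{\pi/8}/\log p$.
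\end{abstract}

\section{Introduction}

Many statistical procedures see their data only through pairwise distances. This makes them natural for random objects such as curves, distributions and covariance matrices. Energy statistics, distance covariance \citep{lyons2013} and classical multidimensional scaling (MDS) all involve the integral operator of a centered distance kernel. Its eigenvalues determine the limiting null distributions of the tests \citep{sejdinovic2013}, and its eigenfunctions give the MDS coordinates. \citet{zhang2026} recently combined these coordinates with generative networks to test conditional independence of random objects. Their explicit rates assume that the eigenvalues decay polynomially or exponentially. Assumptions of this kind are also standard in kernel regression \citep{caponnetto2007}.

Let $V$ take values in a metric space $(\sV,d)$ of negative type, so that $d(s,t)=\|\Phi(s)-\Phi(t)\|^2$ for a map $\Phi$ into a Hilbert space. The eigenvalues $\theta_1\ge\theta_2\ge\cdots$ of the centered distance kernel are the principal component variances of $\Phi(V)$. Keeping $p$ coordinates loses the variance $T_p=\sum_{j>p}\theta_j$. Although a condition on the $\theta_j$ resembles the usual conditions of functional data analysis, it concerns the nonlinear image $\Phi(V)$, and its meaning for $V$ is unclear. We therefore ask:
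\begin{quote}
\emph{How many coordinates does the Hilbert embedding of a random object need? Which distributions satisfy the usual conditions on eigenvalue decay?}
\end{quote}

Answers are known under regularity or symmetry. Eigenvalue asymptotics for translation-invariant kernels and densities on $\R^D$ go back to \citet{widom1963}. \citet{adams2020}, \citet{kroshnin2022} and \citet{lim2024} develop MDS on metric measure spaces and compute spectra for circles and spheres. For general compactly supported measures on the line, \citet{kn2022} and \citet{knz2023} express the upper spectral and quantization dimensions through the $L^q$-spectrum of the measure, which links the two exponents. For measures on $\R^D$, \citet{lifshits2006} bound the closely related small-deviation probabilities of fractional Brownian fields through a mixed entropy of the measure. To our knowledge, no two-sided bound on $T_p$ has been available that is uniform in the distribution, the index $p$ and the dimension.

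We give such a bound in terms of clustering. Let $Q_k$ be the optimal $k$-median cost, that is, the smallest expected distance from $V$ to a set of $k$ centers. When $d$ is the norm distance on any subset of a separable Hilbert space, we prove that
\begin{equation}\label{eq:intro}
T_{k-1}\le Q_k\le C\sqrt{\log(4k)}\;T_{k-1}\qquad\text{for every }k\ge1.
\end{equation}
The only assumption is that $V$ has a finite first moment. Thus the best $k-1$ embedding coordinates improve on a nearest-center rule by a factor of at most order $\sqrt{\log k}$. The result covers functional data in $L^2$, univariate distributions under the $2$-Wasserstein distance, and covariance matrices under the log-Euclidean distance.

The paper makes three contributions.

\medskip
\noindent{\bf 1. A distribution-free spectral inequality.} We prove \eqref{eq:intro} and its analogue for each power $q\in(0,2)$ of the norm, with the optimal dependence on $k$ and on the dimension (Theorem~\ref{thm:hilbert}). In a fixed Euclidean space, $T_{k-1}$ and $Q_k$ agree up to a constant for all distributions. The inequality extends to Laplace-type kernels and Fisher--Rao distances (Proposition~\ref{prop:transfer}). For Mat\'ern kernels, the lower bound on the spectral tail holds for every smoothness, and a converse holds in finite dimension for noninteger smoothness (Theorem~\ref{thm:matern}).

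\medskip
\noindent{\bf 2. General spaces of negative type.} We bound the worst-case ratio $Q_k/T_{k-1}$ from both sides through an inequality for sets of at most $2k$ points (Theorem~\ref{thm:general}). The ratio can be infinite. For every metric of negative type, however, about $p(2+\varepsilon)^p$ centers match $p$ coordinates up to a factor of order $1/\varepsilon$, and the base $2$ is optimal (Theorem~\ref{thm:metric}).

\medskip
\noindent{\bf 3. The meaning of eigenvalue decay.} For the norm distance on a Hilbert space, $\theta_j=O(j^{-a})$ with $a>1$ confines $V$ to a set of Hausdorff dimension at most $1/(a-1)$ (Corollary~\ref{cor:dimension}). Polynomial and exponential decay therefore fail for every Gaussian process of infinite rank. When the covariance eigenvalues of the process follow a power law, we find the true, logarithmic, decay of $T_p$ with its exact constant (Theorem~\ref{thm:gaussian}).

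\medskip
\noindent{\bf Relation to existing work.} The left side of \eqref{eq:intro} is the familiar spectral relaxation of $k$-means \citep{zha2001}, and \citet{zhangkwok2008} bound Nystr\"om errors by quantization errors in the same direction. The new part is the right side. It is false for ordinary $k$-means, whose spectral relaxation vanishes once $k$ exceeds the dimension. It resembles the higher-order Cheeger inequalities of \citet{louis2012} and \citet{lee2014}, which concern graph expansion and obtain a factor $\sqrt{\log k}$ at the price of changing $k$ by a constant factor. Here $k$ is unchanged.

Our proofs build on three earlier ideas. Lower bounds for distance matrices of separated points are due to \citet{ball1992} and \citet{narcowich1991}, and are related to the local nondeterminism of fractional Brownian motion \citep{pitt1978}. We need a dimension-free version in which each point has its own separation. To pass from a subspace to a set of centers, we adapt the filtering and rounding developed for the $k$-median linear program by \citet{lin1992} and \citet{charikar2002}. Theorem~\ref{thm:metric} extends the volume argument of \citet{danzer1962} to sets that are only close to a subspace.

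Section~\ref{sec:setup} defines the quantities being compared, and Section~\ref{sec:theory} states the results. Section~\ref{sec:inference} discusses their consequences for inference, and Section~\ref{sec:conclusion} lists open questions. The appendices contain the proofs.

\medskip
\noindent{\bf Notation.} Hilbert spaces are real and separable, and $\log$ is the natural logarithm. The positive constants $c$ and $C$ may change between occurrences. We write $a_j\asymp b_j$ if $a_j/b_j$ is bounded away from zero and infinity, and $a_j\sim b_j$ if $a_j/b_j\to1$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.

\section{Hilbert Embeddings and $k$-Median Clustering}\label{sec:setup}

\subsection{The embedding and its spectral tail}

Let $\sV$ be a set with at least two points. We call $d$ a \emph{distance of negative type} if
\[
d(s,t)=\|\Phi(s)-\Phi(t)\|^2,\qquad s,t\in\sV,
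\]
for an injective map $\Phi$ into a Hilbert space $\bH$. By the theorem of \citet{schoenberg1938}, every separable metric of negative type has this form, as does $\|s-t\|^q$ on a Hilbert space for $0<q\le2$. We require the triangle inequality only when we call $d$ a metric. The weaker inequality $d(s,u)\le2d(s,t)+2d(t,u)$ always holds. Borel sets refer to the metric $d^{1/2}$.

Throughout, $V$ has a Borel distribution $P$ on $\sV$ with $\E d(t_0,V)<\infty$ for some $t_0$. With $V'$ an independent copy, the centered distance kernel is
\[
\kappa(s,t)=-\tfrac12\{d(s,t)-\E d(s,V)-\E d(t,V)+\E d(V,V')\}.
\]
It equals $\li\Phi(s)-\E\Phi(V),\Phi(t)-\E\Phi(V)\ri$. Hence its integral operator $\sK$ on $L^2(P)$ has the same nonzero eigenvalues $\theta_1\ge\theta_2\ge\cdots$ as the covariance operator of $\Phi(V)$. We pad this sequence with zeros if necessary. The optimality of principal components gives
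\begin{equation}\label{eq:tail}
T_p=\sum_{j>p}\theta_j=\min_{\dim L\le p}\E\dist\{\Phi(V),L\}^2,
\end{equation}
where $L$ ranges over affine subspaces of $\bH$.

\subsection{The clustering cost}

The optimal cost of $k$ centers is
\[
Q_k=\inf_{\cC\subset\sV,\;1\le|\cC|\le k}\E\min_{c\in\cC}d(V,c).
\]
For a metric, this is the $k$-median cost, also called the quantization error of order one \citep{graf2000}. The affine hull of $\Phi(\cC)$ has dimension at most $k-1$, so \eqref{eq:tail} gives
\begin{equation}\label{eq:easy}
T_{k-1}\le Q_k.
\end{equation}
Let $G_k(d)\in[1,\infty]$ be the smallest constant such that $Q_j\le G_k(d)T_{j-1}$ for all $j\le k$ and all $P$. We set $G_k(d)=\infty$ if no such constant exists.

\subsection{Separation of finite point sets}

To reverse \eqref{eq:easy}, we need embedded points to be far from affinely dependent, relative to their distances from their nearest neighbors.

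\begin{definition}[Separation constant]\label{def:separation}
For $N\ge2$, let $\Lambda_N(d)$ be the smallest $\Lambda$, possibly infinite, with the following property. For all distinct $t_1,\ldots,t_n\in\sV$ with $2\le n\le N$, and all $a\in\R^n$ with $\sum_ia_i=0$,
\begin{equation}\label{eq:separation}
\sum_{i=1}^nr_ia_i^2\le\Lambda\Bigl\|\sum_{i=1}^na_i\Phi(t_i)\Bigr\|^2
=-\frac{\Lambda}{2}\sum_{i,j=1}^na_ia_jd(t_i,t_j),
\end{equation}
where $r_i=\min_{j\ne i}d(t_i,t_j)$.
\end{definition}

Taking $n=2$ shows that $\Lambda_N(d)\ge2$. The numbers $r_i$ may have very different sizes, which allows us to treat distributions with structure at many scales.

\section{Spectral Bounds and Eigenvalue Decay}\label{sec:theory}

Section~\ref{sec:general} reduces the comparison of $T_{k-1}$ and $Q_k$ to the separation constant, and Section~\ref{sec:hilbert} bounds this constant for common object spaces. Sections~\ref{sec:matern} and~\ref{sec:metric} treat smoother kernels and arbitrary metrics of negative type. Section~\ref{sec:rates} derives rates of decay.

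\subsection{A general comparison theorem}\label{sec:general}

\begin{theorem}\label{thm:general}
For every distance $d$ of negative type and every $k\ge1$,
\[
\tfrac12\Lambda_{k+1}(d)\le G_k(d)\le8\Lambda_{2k}(d).
\]
\end{theorem}

In particular, $Q_k$ and $T_{k-1}$ are comparable uniformly in $k$ and $P$ if and only if $\sup_N\Lambda_N(d)<\infty$. The upper bound is constructive. A greedy rule selects objects that are close to the optimal subspace in \eqref{eq:tail} and far from each other. By \eqref{eq:separation}, it selects fewer than $2k$ objects. A second use of \eqref{eq:separation} shows that all but $k$ of them can be removed at small cost.

\subsection{Sharp bounds for Hilbert-valued objects}\label{sec:hilbert}

The following theorem is our main result.

\begin{theorem}\label{thm:hilbert}
Let $\sV$ be a subset of a Hilbert space $\sX$ of dimension $D\le\infty$, and let $d(s,t)=\|s-t\|^q$ with $0<q<2$. Put $m_k=\min\{D,\log(4k)\}$. There are universal constants $c,C>0$ such that the following hold for every $k\ge1$.
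\begin{enumerate}[(i)]
\item We have $\Lambda_{2k}(d)\le Cm_k^{q/2}/(2-q)$, and every distribution with $\E\|V\|^q<\infty$ satisfies
\[
T_{k-1}\le Q_k\le\frac{C}{2-q}\,m_k^{q/2}\,T_{k-1}.
\]
\item If $\sV=\sX$, some compactly supported distribution satisfies $Q_k\ge c\,m_k^{q/2}\,T_{k-1}>0$.
\end{enumerate}
\end{theorem}

The restriction $q<2$ is necessary, since for $q=2$ every distribution on a line has $T_1=0$. The case $q=1$ includes the examples in the introduction and the Hellinger distance. It also includes the distance-profile metrics that \citet{zhang2026} suggest for spaces not of negative type, since these are $L^2$ distances. Other values of $q$ cover further spaces. For $1<r\le2$, the distance $\|s-t\|_{L^r}^r$ is of negative type \citep{schoenberg1938}, so part~(i) applies to the $L^r$ norm with $q=2/r$. For any distance $d$ of negative type and $0<\alpha<1$, it applies to $d^\alpha$ with $q=2\alpha$.

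\begin{proposition}\label{prop:transfer}
\begin{enumerate}[(i)]
\item Let $\psi(r)=br+\int_{(0,\infty)}(1-e^{-ur})\,\mu(du)$ be finite and not identically zero, where $b\ge0$ and $\mu$ is a nonnegative measure. If $d$ is a distance of negative type, then so is $\psi\circ d$, and $\Lambda_N(\psi\circ d)\le\Lambda_N(d)$.
\item Let $\sV$ consist of unit vectors of a Hilbert space with nonnegative pairwise inner products, and let $d(s,t)=\arccos\li s,t\ri$. Then $\Lambda_N(d)\le C\sqrt{\log N}$ for a universal constant $C$.
\end{enumerate}
\end{proposition}

Part~(i) covers the nonconstant kernels $f(d)=\int e^{-ud}\mu(du)$ with $\mu$ finite, which are used by \citet{zhang2026}. Indeed, with $\psi=2\{f(0)-f\}$, the centered distance kernel of $\psi\circ d$ is the centered version of $f(d)$. Thus \eqref{eq:intro} holds for the Laplace kernel $\exp(-\|s-t\|/h)$ and the cost $2-2\exp(-\|s-t\|/h)$, with a constant that does not depend on $h$. Part~(ii) gives \eqref{eq:intro} for square-root representations of densities and compositions, and hence for the Fisher--Rao distance.

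\subsection{Kernels of higher smoothness}\label{sec:matern}

For $\nu>0$, the Mat\'ern kernel on a Hilbert space is $M_\nu(s-t)$, where
\begin{equation}\label{eq:matern}
M_\nu(x)=\int_0^\infty e^{-u\|x\|^2}w_\nu(u)\,du,\qquad
w_\nu(u)=\frac{u^{-1-\nu}e^{-1/(4u)}}{4^\nu\Gamma(\nu)}.
\end{equation}
On $\R^D$, its spectral density is proportional to $(1+\|\xi\|^2)^{-\nu-D/2}$ \citep[Section~4.2.1]{rasmussen2006}. We take $d(s,t)=2-2M_\nu(s-t)$, so that the $\theta_j$ are the eigenvalues of the centered Mat\'ern kernel. The matching cost is
\[
Q_k^{(\nu)}=\inf_{\cC\subset\sV,\;1\le|\cC|\le k}\E\min_{c\in\cC}\min\{1,\|V-c\|\}^{2\nu}.
\]

\begin{theorem}\label{thm:matern}
Let $\sV$ be a subset of a Hilbert space of dimension $D\le\infty$, with $d(s,t)=2-2M_\nu(s-t)$. The following hold for every distribution and every $k\ge1$.
\begin{enumerate}[(i)]
\item $Q_k^{(\nu)}\le C\{\log(4k)\}^\nu\,T_{k-1}$, where $C$ depends only on $\nu$.
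\item If $D<\infty$ and $\nu$ is not an integer, then $c\,T_{Bk}\le Q_k^{(\nu)}\le C\,T_{k-1}$. Here $B=\binom{D+\lfloor\nu\rfloor}{D}$, and $c$ and $C$ depend only on $\nu$ and $D$.
\end{enumerate}
\end{theorem}

\subsection{Arbitrary metrics of negative type}\label{sec:metric}

Negative type alone does not imply \eqref{eq:intro}. The uniform distribution on $\{0,1\}^p$ with the Hamming metric has $T_p=0$, while $Q_k>0$ for all $k<2^p$. The next theorem shows that the triangle inequality makes this example essentially the worst.

\begin{theorem}\label{thm:metric}
Let $d$ be a metric of negative type.
\begin{enumerate}[(i)]
\item If $p\ge1$, $0<\varepsilon\le1$ and $k\ge6p(2+\varepsilon)^p$, then $Q_k\le48\,T_p/\varepsilon$.
\item If $\theta_j=O(e^{-bj})$ for some $b>0$, then $V$ lies almost surely in a set of Hausdorff dimension at most $(\log2)/b$. For every $b>0$, this bound is attained by some space and distribution.
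\end{enumerate}
\end{theorem}

\subsection{Explicit rates of decay}\label{sec:rates}

\begin{corollary}\label{cor:dimension}
Let $\sV$ be a subset of a Hilbert space $\sX$, and let $a>1$. Suppose that either $d(s,t)=\|s-t\|^q$ with $0<q<2$, or $d(s,t)=2-2M_\nu(s-t)$ and $q=2\nu$.
\begin{enumerate}[(i)]
\item In the first case, $\theta_j\asymp j^{-a}$ implies $Q_k=k^{1-a+o(1)}$. If also $\dim\sX<\infty$, then $\theta_j\asymp j^{-a}$ if and only if $Q_k\asymp k^{1-a}$.
\item In both cases, $\theta_j=O(j^{-a})$ implies that $V$ lies almost surely in a set of Hausdorff dimension at most $q/(a-1)$ for the norm of $\sX$. Exponential decay implies dimension zero.
\item In both cases, suppose that for every $m$ there is a continuous linear map $A:\sX\to\R^m$ such that $AV$ has a Lebesgue density. Then $p^\varepsilon T_p\to\infty$ for every $\varepsilon>0$.
\end{enumerate}
\end{corollary}

Part~(iii) applies to any random function whose first $m$ scores in some orthonormal system have a joint density for every $m$. For Gaussian data we can say exactly how slowly the tail decays.

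\begin{theorem}\label{thm:gaussian}
Let $V$ be a centered Gaussian element of a Hilbert space with covariance eigenvalues $\lambda_j\sim c_0j^{-\beta}$, where $c_0>0$ and $\beta>1$. Let $d(s,t)=\|s-t\|^q$ with $0<q<2$. Then, as $p\to\infty$,
\[
T_p\sim\frac{(2c_0)^{q/2}}{2\Gamma(1-q/2)}\Bigl(\frac{I_\beta}{\log p}\Bigr)^{\beta q/2},
\qquad
I_\beta=\int_0^\infty w\,\{2\sinh(w/2)\}^{2/\beta-2}\,dw.
\]
\end{theorem}

Brownian motion in $L^2[0,1]$ has $\beta=2$ and $c_0=\pi^{-2}$. Since $I_2=\pi^2/2$, the norm distance gives $T_p\sim\sqrt{\pi/8}/\log p$. Halving a small truncation error therefore roughly squares the number of coordinates. The $k$-median cost of Brownian motion is of order $(\log k)^{-1/2}$ \citep{dereich2003,luschgy2004}. Hence this single distribution attains the order $\sqrt{\log k}$ in \eqref{eq:intro} for all large $k$.

\section{Consequences for Inference}\label{sec:inference}

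\subsection{Sample spectra and effective dimension}

Since Theorem~\ref{thm:hilbert} needs no regularity, it applies to empirical distributions. Let $V_1,\ldots,V_n$ be points of a Hilbert space. Let $\hat\ell_1\ge\cdots\ge\hat\ell_n$ be the eigenvalues of the matrix obtained by doubly centering $(-\|V_i-V_j\|/2)_{i,j}$. Taking $\sV$ to be the sample gives
\[
\sum_{j\ge k}\hat\ell_j\;\le\;\min_{\substack{J\subset\{1,\ldots,n\}\\1\le|J|\le k}}\;\sum_{i=1}^n\min_{j\in J}\|V_i-V_j\|\;\le\;C\sqrt{\log(4k)}\sum_{j\ge k}\hat\ell_j.
\]
A rule that selects the embedding dimension by explained variance is thus, up to this factor in the tolerance, counting the medoids needed to approximate the sample.

The results also describe the effective dimension $\cN(\lambda)=\sum_j\theta_j/(\theta_j+\lambda)$, which controls the variance of kernel ridge regression \citep{caponnetto2007}. The sum $\sum_j\min\{1,\theta_j/\lambda\}$ lies between $\cN(\lambda)$ and $2\cN(\lambda)$. It equals $\min_k\{k-1+T_{k-1}/\lambda\}$, and the minimum is attained at some $k\le k_\lambda=1+\lfloor T_0/\lambda\rfloor$. Therefore
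\[
\cN(\lambda)\le\min_{k\ge1}\{k-1+Q_k/\lambda\}\le2G_{k_\lambda}(d)\,\cN(\lambda).
\]
For the Laplace kernel on a Hilbert space, this determines $\cN(\lambda)$ under every design distribution, up to a factor of order $\sqrt{\log(2+1/\lambda)}$.

\subsection{Tests based on truncated embeddings}

Assumption~5(i) of \citet{zhang2026} requires $\theta_j\asymp j^{-a}$ with $a>1$, or $\theta_j\asymp e^{-bj}$, for each of the three objects in the test. When the metric is a Hilbert norm distance, Corollary~\ref{cor:dimension} shows that both options restrict the intrinsic dimension. The first allows dimension at most $1/(a-1)$, and the second excludes even a real variable with a density. Neither holds for objects as in Corollary~\ref{cor:dimension}(iii), so the explicit rates in their Corollary~2 do not cover such objects. This does not contradict their general theorems or show that their test is invalid. In particular, we give no lower bound for the error caused by conditioning on the truncated coordinates.

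Better estimation cannot remove the truncation error. Suppose that a procedure represents a new object by a point in a $p$-dimensional affine subspace of $\bH$ chosen from the training data, as the Nystr\"om extension does. By \eqref{eq:tail}, its mean squared error for $\Phi(V)$ is at least $T_p$. Under Corollary~\ref{cor:dimension}(iii), with $n$ training objects and $p\le n$, this error decays more slowly than every power of $n$.

The choice of power matters here. For the Gaussian data of Theorem~\ref{thm:gaussian}, the choice $q=2$ gives ordinary principal components and a tail of order $p^{1-\beta}$. Every $q<2$ gives a logarithmic tail.

\section{Conclusion}\label{sec:conclusion}

For Hilbert-valued objects, the spectral tail of the distance kernel and the $k$-median cost agree up to a factor of optimal order $\sqrt{\min\{D,\log(4k)\}}$. Conditions on eigenvalue decay can therefore be interpreted through quantization. They are conditions of finite intrinsic dimension, and Gaussian functional data with power-law covariance follow a logarithmic law instead.

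Several questions remain open. Our bounds concern tail sums and do not control eigengaps. We have not determined the optimal factor for $L^r$ with $1<r<2$. It would also be useful to know which spaces with large separation constants satisfy \eqref{eq:intro} once the number of centers is multiplied by a constant.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Fix $p$ and an affine subspace $L$ attaining the minimum in \eqref{eq:tail}. Write $\Phi(t)=y(t)+b(t)$, where $y(t)$ is the orthogonal projection of $\Phi(t)$ onto $L$. Put $\rho(t)=\|b(t)\|^2$, so that $\E\rho(V)=T_p$.

For later use we allow a general \emph{cost} $\delta$, meaning a continuous, symmetric, nonnegative function on $\sV\times\sV$ that vanishes exactly on the diagonal. For $K>0$, call a finite set \emph{$K$-separated} if $\delta(s,t)>K\max\{\rho(s),\rho(t)\}$ for all distinct $s$ and $t$ in it.

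\begin{lemma}\label{lem:filter}
Suppose that the $K$-separated sets have bounded cardinality, and let $\eta>0$. There are a $K$-separated set $\{c_1,\ldots,c_n\}$ and a Borel map $c$ from $\sV$ into it such that, for all $t\in\sV$,
\[
\delta\{t,c(t)\}\le K\{\rho(t)+\eta\},\qquad\rho\{c(t)\}\le\rho(t)+\eta.
\]
\end{lemma}

\begin{proof}
The function $\tilde\rho=\eta\lceil\rho/\eta\rceil$ attains its minimum on every nonempty set. Say that $s$ covers $t$ if $\delta(t,s)\le K\tilde\rho(t)$. Choose $c_i$ successively to minimize $\tilde\rho$ among the points not covered by $c_1,\ldots,c_{i-1}$. For $i<j$ we have $\delta(c_i,c_j)>K\tilde\rho(c_j)\ge K\tilde\rho(c_i)$. Every initial segment is thus $K$-separated, so the process stops with all points covered. Let $c(t)$ be the first $c_i$ that covers $t$. Since $t$ was a candidate when that point was chosen, $\tilde\rho\{c(t)\}\le\tilde\rho(t)$.
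\end{proof}

\begin{lemma}\label{lem:round}
Let the cost $\delta$ satisfy $\delta(s,u)\le A\{\delta(s,t)+\delta(t,u)\}$ for some $A\ge1$. Suppose that \eqref{eq:separation} holds with a finite $\Lambda$ for all sets of at most $2k$ points, with $r_i=\min_{j\ne i}\delta(t_i,t_j)$. Then
\[
\inf_{1\le|\cC|\le k}\E\min_{c\in\cC}\delta(V,c)\le4A\Lambda\,T_{k-1}.
\]
\end{lemma}

\begin{proof}
Take $p=k-1$.

\emph{Step 1: a counting inequality.} We claim that distinct points $t_1,\ldots,t_n$ with $2\le n\le2k$ satisfy
\begin{equation}\label{eq:count}
\sum_{i=1}^nz_i\ge n-k,\qquad z_i=\Lambda\rho(t_i)/r_i.
\end{equation}
The vectors $a$ with $\sum_ia_i=0$ and $\sum_ia_iy(t_i)=0$ form a space of dimension at least $n-k$. On this space, \eqref{eq:separation} reads $\sum_ir_ia_i^2\le\Lambda\|\sum_ia_ib(t_i)\|^2$. Hence the Gram matrix of the vectors $b(t_i)/\sqrt{r_i}$ has at least $n-k$ eigenvalues that are at least $1/\Lambda$. Its trace is $\sum_i\rho(t_i)/r_i$, which proves \eqref{eq:count}.

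\emph{Step 2: fewer than $2k$ centers.} In a $2\Lambda$-separated set with at least two points, every $z_i$ is less than $1/2$. By \eqref{eq:count}, no such set has exactly $2k$ points. Subsets of separated sets are separated, so all of them have fewer than $2k$ points. Apply Lemma~\ref{lem:filter} with $K=2\Lambda$, and put $w_i=\bP\{c(V)=c_i\}$ and $T=T_{k-1}+\eta$. Then
\begin{equation}\label{eq:moved}
\E\delta\{V,c(V)\}\le2\Lambda T,\qquad\sum_{i=1}^nw_i\rho(c_i)\le T.
\end{equation}
If $n\le k$, these centers already have cost at most $2\Lambda T$.

\emph{Step 3: exactly $k$ centers.} Suppose $n>k$, and define $r_i$ and $z_i$ for $c_1,\ldots,c_n$. Let $\sigma(i)$ be the smallest index $j\ne i$ with $\delta(c_i,c_j)=r_i$. The simple graph with edges $\{i,\sigma(i)\}$ is a forest. Indeed, a cycle in it would be an orbit of $\sigma$ of length at least three. Since $r_{\sigma(i)}\le r_i$, the numbers $r_i$ would be constant on the orbit. The tie-breaking rule would then give $\sigma\{\sigma(i)\}<i$ throughout the orbit, which fails at its smallest index.

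Color the forest with two colors. By \eqref{eq:count}, one color class $I$ satisfies $\sum_{i\in I}2z_i\ge n-k$. As $0\le2z_i\le1$, it has at least $n-k$ elements. Let $J$ consist of the $n-k$ elements of $I$ with the smallest values of $w_ir_i$. Then
\[
\sum_{i\in J}w_ir_i\le\sum_{i\in I}2z_iw_ir_i\le2\Lambda T,
\]
where the last step uses \eqref{eq:moved}. Delete the centers indexed by $J$, leaving $k$ centers. For $i\in J$, the center $c_{\sigma(i)}$ has the other color and survives. Reassigning the points of $c_i$ to it gives a total cost of at most
\[
A\Bigl[\E\delta\{V,c(V)\}+\sum_{i\in J}w_ir_i\Bigr]\le4A\Lambda T.
\]
Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The upper bound follows from Lemma~\ref{lem:round} with $\delta=d$ and $A=2$, applied to each $j\le k$.

For the lower bound, assume $G_k(d)<\infty$ and take distinct $t_1,\ldots,t_n$ with $2\le n\le k+1$. Let $P$ give $t_i$ the mass $w_i=w/r_i$, where $w$ is a normalizing constant. For any $n-1$ centers, two points $t_i$ and $t_j$ share a nearest center. Together they contribute at least $\min\{w_i,w_j\}d(t_i,t_j)/2\ge w/2$ to the cost. Hence $Q_{n-1}\ge w/2$.

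The mean-zero functions in $L^2(P)$ form a space of dimension $n-1$, and $T_{n-2}=\theta_{n-1}$ is the smallest eigenvalue of $\sK$ on it. For $a\ne0$ with $\sum_ia_i=0$, the Rayleigh quotient of the function $t_i\mapsto a_i/w_i$ gives
\[
T_{n-2}\le w\,\frac{\|\sum_ia_i\Phi(t_i)\|^2}{\sum_ir_ia_i^2}.
\]
Since $Q_{n-1}\le G_k(d)T_{n-2}$, inequality \eqref{eq:separation} holds with $\Lambda=2G_k(d)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:hilbert}, Proposition~\ref{prop:transfer} and Theorem~\ref{thm:matern}}

\subsection{A random kernel with isolated rows}

Fix a smooth, even, nonnegative function $\varphi$ supported in $(-1/2,1/2)$ with $\int\varphi^2=1$, and put $\chi=\varphi*\varphi$. Then $0\le\chi\le1$, and $\chi$ vanishes outside $(-1,1)$. It is the characteristic function of a symmetric random variable $\omega$ whose density is a Schwartz function. In particular, $1-\chi(u)\le Cu^2$.

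Let $t_1,\ldots,t_n\in\sX$ be distinct, with $2\le n\le N$, and put $\ell_i=\min_{j\ne i}\|t_i-t_j\|$. Draw vectors $g_1,\ldots,g_m$ in one of two ways:
\begin{enumerate}[(a)]
\item $m=\lceil3\log(2N)\rceil$, and the $g_l$ are independent standard Gaussian vectors in the span of the $t_i$;
\item $m=D<\infty$, and the vectors $g_l/\sqrt D$ form a uniformly distributed orthonormal basis of $\sX$.
\end{enumerate}
By rotation invariance, for $x$ in the span of the $t_i$ we can write
\[
F(\|x\|)=\E\prod_{l=1}^m\chi(\li g_l,x\ri).
\]

\begin{lemma}\label{lem:isolate}
In both cases, $0\le1-F(r)\le\min\{1,Cmr^2\}$, and for every $s>0$,
\begin{equation}\label{eq:isolate}
\bigl(F(\|t_i-t_j\|/s)\bigr)_{i,j}\succeq\tfrac12\diag\bigl(\indic\{s\le\ell_i\}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $1-\prod_l\chi(u_l)\le C\sum_lu_l^2$ and $\E\sum_l\li g_l,x\ri^2=m\|x\|^2$.

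For each realization of the $g_l$, the matrix with entries $\prod_l\chi(\li g_l,t_i-t_j\ri/s)$ is positive semidefinite and has unit diagonal. Call $i$ isolated if all off-diagonal entries of row $i$ vanish. The matrix is the direct sum of an identity matrix on the isolated indices and a positive semidefinite matrix on the others. It therefore dominates $\diag(\indic\{i\text{ is isolated}\})$.

Suppose $s\le\ell_i$. Entry $(i,j)$ vanishes if $|\li g_l,t_i-t_j\ri|\ge s$ for some $l$. In case (b), this holds for every $j\ne i$. In case (a), it fails for a given $j$ with probability at most $0.7^m\le1/(2N)$. Thus $i$ is isolated with probability at least $1/2$. Taking expectations proves \eqref{eq:isolate}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hilbert}}

\emph{Part (i).} By scaling, $\int_0^\infty\{1-F(r/s)\}qs^{q-1}\,ds=c_Fr^q$, where
\[
c_F\le\int_0^\infty\min\{1,Cm/s^2\}\,qs^{q-1}\,ds=\frac{2(Cm)^{q/2}}{2-q}.
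\]
If $\sum_ia_i=0$, then \eqref{eq:isolate} gives
\[
-\sum_{i,j}a_ia_j\{1-F(\|t_i-t_j\|/s)\}\ge\tfrac12\sum_ia_i^2\indic\{s\le\ell_i\}.
\]
Integrating against $qs^{q-1}\,ds$ yields $-c_F\sum_{i,j}a_ia_jd(t_i,t_j)\ge\frac12\sum_i\ell_i^qa_i^2$. Hence $\Lambda_N(d)\le4c_F$. Take $N=2k$, and use whichever of (a) and (b) has the smaller $m$. This bounds $\Lambda_{2k}(d)$ as claimed. Theorem~\ref{thm:general} and \eqref{eq:easy} complete the proof of (i).

\medskip
\noindent\emph{Part (ii).} By part (i), $Q_k>0$ implies $T_{k-1}>0$. Put $m=\min\{D,\lfloor\log_4k\rfloor\}$. If $m\le1$, then $m_k$ is bounded by a universal constant, and by \eqref{eq:easy} any distribution with $k+1$ support points suffices. Assume now that $m\ge2$, so that $m\ge c\,m_k$. Put $k_0=4^m\le k$ and $\alpha=q/2$.

Let $P_0$ be uniform on the unit sphere of an $m$-dimensional subspace. The binomial series gives $(1-u)^\alpha=1-\sum_{l\ge1}b_lu^l$, where $b_l>0$, $\sum_lb_l=1$, and
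\[
\sum_{l>m}b_l=\prod_{l=1}^m(1-\alpha/l)\le m^{-\alpha}.
\]
On the sphere, $d(s,t)=2^\alpha(1-\li s,t\ri)^\alpha$. It is therefore realized by the embedding $t\mapsto\bigoplus_{l\ge1}(2^{\alpha-1}b_l)^{1/2}t^{\otimes l}$. The symmetric tensors of orders $1,\ldots,m$ form a space of dimension $\binom{2m}{m}-1\le k_0-1$. By \eqref{eq:tail}, $T_{k_0-1}\le m^{-\alpha}$ under $P_0$.

A ball of radius $1/32$ meets the sphere inside a cap of chordal radius $1/16$. A cap of angular radius $\vartheta\le\pi/2$ has probability at most $\frac12\sin^{m-1}\vartheta$. Thus $k_0$ such balls have total probability at most $\frac12\,4^m16^{-(m-1)}\le\frac12$. It follows that $Q_{k_0}\ge32^{-q}/2$ under $P_0$, which proves the claim if $k=k_0$.

If $k>k_0$, let $P$ be the equal mixture of $P_0$ and the uniform distribution on $k-k_0$ points whose distances from each other and from the sphere exceed $R$. Adjoining their embeddings to an optimal subspace for $P_0$ gives $T_{k-1}\le m^{-\alpha}/2$ under $P$. Consider any $k$ centers. If one of the added points has no center within distance $R/3$, the cost is at least $(R/3)^q/(2k)$. Otherwise, at most $k_0$ centers are within distance $R/3$ of the sphere. For large $R$ we obtain $Q_k\ge32^{-q}/4$. \qed

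\subsection{Proof of Proposition~\ref{prop:transfer}}

\emph{Part (i).} Call a symmetric matrix conditionally negative if its quadratic form is nonpositive on vectors with zero sum. If $B$ is such a matrix, then $(e^{-uB_{ij}})_{i,j}$ is positive semidefinite for every $u>0$ \citep[Chapter~3, Theorem~2.2]{berg1984}. Hence, if its entries are nonnegative, $(\psi(B_{ij}))_{i,j}$ is also conditionally negative. Taking $B_{ij}=d(t_i,t_j)$ shows that $\psi\circ d$ is of negative type.

Suppose that $\Lambda=\Lambda_N(d)$ is finite. Inequality \eqref{eq:separation} says that the matrix with off-diagonal entries $d(t_i,t_j)$ and diagonal entries $2r_i/\Lambda$ is conditionally negative. Applying $\psi$ to its entries gives, for $\sum_ia_i=0$,
\[
-\sum_{i,j}a_ia_j\psi\{d(t_i,t_j)\}\ge\sum_i\psi(2r_i/\Lambda)a_i^2\ge\frac2\Lambda\sum_i\psi(r_i)a_i^2.
\]
The last step uses concavity, $\psi(0)=0$ and $\Lambda\ge2$. As $\psi$ is increasing, the $\psi(r_i)$ are the nearest-neighbor distances for $\psi\circ d$.

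\medskip
\noindent\emph{Part (ii).} Put $u_{ij}=\li t_i,t_j\ri\in[0,1]$ and $x_i=t_i\otimes t_i/\sqrt2$, and add the point $x_0=0$. For $i,j\ge1$ we have $\|x_i-x_j\|=(1-u_{ij}^2)^{1/2}=\sin d(t_i,t_j)$. The nearest neighbor of $x_i$ is at distance $\min\{2^{-1/2},\sin r_i\}\ge r_i/3$. By Theorem~\ref{thm:hilbert}(i), these $n+1$ points satisfy \eqref{eq:separation} for the norm distance with some $\Lambda\le C\sqrt{\log N}$. Taking $a_0=-\sum_{i\ge1}a_i$ gives
\[
\bigl(\sqrt2-(1-u_{ij}^2)^{1/2}\bigr)_{i,j\ge1}\succeq\frac{2}{3\Lambda}\diag(r_i).
\]
The matrix $(u_{ij})$ is positive semidefinite with unit diagonal. By the Schur product theorem, the bound persists when the left side is multiplied entrywise by it.

With $c_l=4^{-l}\binom{2l}{l}$, we have
\[
\arcsin u=\sum_{l\ge0}\frac{c_lu^{2l+1}}{2l+1},\qquad
1-(1-u^2)^{1/2}=\sum_{l\ge1}\frac{c_lu^{2l}}{2l-1}.
\]
Thus $3\arcsin u-u\{\sqrt2-(1-u^2)^{1/2}\}$ has nonnegative Taylor coefficients. The Schur product theorem now gives $(\arcsin u_{ij})_{i,j}\succeq2(9\Lambda)^{-1}\diag(r_i)$. Since $\arcsin u_{ij}=\pi/2-d(t_i,t_j)$, the distance $d$ is of negative type and $\Lambda_N(d)\le9\Lambda$. \qed

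\subsection{Proof of Theorem~\ref{thm:matern}}

Let $\Phi$ be the feature map of $M_\nu$. The cost $\delta(s,t)=\min\{1,\|s-t\|\}^{2\nu}$ satisfies the first condition of Lemma~\ref{lem:round} with $A=4^\nu$. The upper bounds on $Q_k^{(\nu)}$ therefore follow if, for $N=2k$,
\begin{equation}\label{eq:gram}
\bigl(M_\nu(t_i-t_j)\bigr)_{i,j}\succeq\Lambda^{-1}\diag\bigl(\min\{1,\ell_i\}^{2\nu}\bigr)
\end{equation}
holds with $\Lambda\le C\{\log(2N)\}^\nu$ in part (i), and with $\Lambda\le C$ in part (ii).

\medskip
\noindent\emph{Part (i).} Use construction (a). Let $\omega_1,\ldots,\omega_m$ be independent copies of $\omega$, and put $R=\frac12\sum_l\omega_l^2$. Conditioning on the $\omega_l$ gives $F(r)=\E e^{-Rr^2}$. A change of variables then shows that
\[
H(x)=\int_0^1F(\|x\|/s)\,2\nu s^{2\nu-1}\,ds=\int_0^\infty e^{-u\|x\|^2}v(u)\,du,
\]
where $v(u)=\nu u^{-1-\nu}\E[R^\nu\indic\{R<u\}]$. We have $\E R^\nu\le Cm^\nu$. Also $\bP(R<u)\le Cu$, because $m\ge2$ and $\omega$ has a bounded density. Using the first bound for $u\ge1$ and the second for $u<1$ gives
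\[
v(u)\le Cm^\nu(1+u)^{-1-\nu}\le C'm^\nu w_\nu(1+u).
\]
By \eqref{eq:matern}, the function $C'm^\nu M_\nu(x)-e^{-\|x\|^2}H(x)$ is a nonnegative mixture of Gaussian kernels, and so is positive definite. By \eqref{eq:isolate}, the matrix $(H(t_i-t_j))_{i,j}$ dominates $\frac12\diag(\min\{1,\ell_i\}^{2\nu})$. Entrywise multiplication by $e^{-\|t_i-t_j\|^2}$ preserves this bound. Hence \eqref{eq:gram} holds with $\Lambda=2C'm^\nu$.

\medskip
\noindent\emph{Part (ii).} On $\R^D$, take instead
\[
H(x)=\int_0^1\prod_{l=1}^D\chi(\sqrt D\,x_l/s)\,2\nu s^{2\nu-1}\,ds.
\]
As in the proof of Lemma~\ref{lem:isolate}, row $i$ is isolated whenever $s\le\ell_i$. The matrix of $H$ thus dominates $\diag(\min\{1,\ell_i\}^{2\nu})$. Since $\chi$ is smooth with compact support, the Fourier transform of $H$ is at most $C(1+\|\xi\|)^{-D-2\nu}$. Comparison with the Mat\'ern spectral density shows that $C'M_\nu-H$ is positive definite, which proves \eqref{eq:gram}.

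For the lower bound on $Q_k^{(\nu)}$, represent $\Phi(t)$ by $\xi\mapsto e^{\mathrm{i}\li\xi,t\ri}$ in $L^2$ of the spectral measure, viewed as a real Hilbert space. Put $r=\lfloor\nu\rfloor$. The partial derivatives of $\Phi$ of order at most $r$ at a center $c$ belong to this space, because $r<\nu$. They span a subspace of dimension at most $B$. With $h=\|t-c\|$, Taylor's formula bounds the squared distance from $\Phi(t)$ to that subspace by
\[
C\int_{\R^D}\min\bigl\{(h\|\xi\|)^{2r},(h\|\xi\|)^{2r+2}\bigr\}\|\xi\|^{-D-2\nu}\,d\xi=C'h^{2\nu}.
\]
The integral converges because $r<\nu<r+1$. The squared distance is also at most $\|\Phi(t)\|^2=1$. Taking the sum of these subspaces over $k$ centers in \eqref{eq:tail} gives $T_{Bk}\le CQ_k^{(\nu)}$. \qed

\section{Proofs of Theorem~\ref{thm:metric} and Corollary~\ref{cor:dimension}}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
\emph{Part (i).} Use the notation of Appendix~\ref{app:general} with $\delta=d$ and $K=48/\varepsilon$. By Lemma~\ref{lem:filter}, it suffices to show that a $K$-separated set $\{t_1,\ldots,t_n\}$ with $n\ge2$ has at most $6p(2+\varepsilon)^p$ points. Write $y_i=y(t_i)$ and $b_i=b(t_i)$, so that $\|b_i\|^2<r_i/K$. Divide the indices into the groups $I_h=\{i:4^h\le r_i<4^{h+1}\}$, for integers $h$.

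We first bound the size of a group with at least two elements. Put $\zeta=\varepsilon/3$. For $i,j\in I_h$ we have $\|b_i-b_j\|^2\le\zeta4^h$, and hence $\|y_i-y_j\|^2\ge(1-\zeta)4^h$ if $i\ne j$. The triangle inequality for $d$ says that $\li\Phi(t_l)-\Phi(t_i),\Phi(t_j)-\Phi(t_i)\ri\ge0$. For $i,j,l\in I_h$, it follows that $\li y_l-y_i,y_j-y_i\ri\ge-\zeta4^h$. The same holds with $i$ and $j$ exchanged. On the convex hull $W$ of $\{y_l:l\in I_h\}$, we therefore have
\[
-\frac{\zeta}{1-\zeta}\le f_{ij}(y)\le\frac1{1-\zeta},\qquad
f_{ij}(y)=\frac{\li y-y_i,y_j-y_i\ri}{\|y_j-y_i\|^2}.
\]
Consider the sets $W_i=y_i+\frac{1-\zeta}{2}(W-y_i)\subset W$. We have $f_{ij}\le1/2$ on $W_i$ and $f_{ij}\ge1/2$ on $W_j$, so these sets have disjoint relative interiors. Comparing volumes in the affine hull of $W$, whose dimension is at most $p$, gives
\[
|I_h|\le\{2/(1-\zeta)\}^p\le(2+\varepsilon)^p.
\]

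Next we bound the number of nonempty groups. From each one choose an index $i$, let $t_j$ be a nearest neighbor of $t_i$, and let $e_h$ be the unit vector in the direction $\Phi(t_j)-\Phi(t_i)$. Let $\Pi$ be the orthogonal projection onto the linear space parallel to $L$. Since $r_j\le r_i$, we have $\|b_i-b_j\|^2\le4r_i/K$, and so $\|\Pi e_h\|^2\ge11/12$. For any four points, the triangle inequality gives
\[
\begin{aligned}
|\li\Phi(s)-\Phi(t),\Phi(s')-\Phi(t')\ri|
&=\tfrac12|d(s,t')+d(t,s')-d(s,s')-d(t,t')|\\
&\le\min\{d(s,t),d(s',t')\}.
\end{aligned}
\]
Thus $|\li e_h,e_{h'}\ri|\le2^{1-|h-h'|}$ for $h\ne h'$. The Gram matrix of the $e_h$ has absolute row sums at most $5$, and hence operator norm at most $5$. It follows that $\sum_h\|\Pi e_h\|^2\le5p$. There are therefore at most $60p/11<6p$ nonempty groups.

\medskip
\noindent\emph{Part (ii).} Fix $\varepsilon\in(0,1]$. Part (i) gives sets $\cC_p$ of $O\{p(2+\varepsilon)^p\}$ centers with cost $O(e^{-bp})$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $V$ is within $p^2e^{-bp}$ of $\cC_p$ for all large $p$. The set of points with this property has zero $s$-dimensional Hausdorff measure for every $s>\log(2+\varepsilon)/b$. Intersecting these sets along a sequence $\varepsilon\to0$ proves the bound.

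For sharpness, let $V$ be a sequence of independent fair bits, with $d(s,t)=\sum_{j\ge1}e^{-bj}|s_j-t_j|$. The embedding $\Phi(t)=(e^{-bj/2}t_j)_j$ shows that $\theta_j=e^{-bj}/4$. A ball of radius less than $e^{-bj}$ fixes the first $j$ bits. Hence a ball of radius $r$ has probability $O(r^{(\log2)/b})$. By the mass distribution principle, every set of probability one has dimension at least $(\log2)/b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dimension}]
For (i), note that $\theta_j\asymp j^{-a}$ is equivalent to $T_p\asymp p^{1-a}$. One direction follows by summation. The other follows from $\theta_{2p}\le T_p/p$ and $\theta_p\ge(T_p-T_{Mp})/(Mp)$, with $M$ a large fixed integer. Now apply Theorem~\ref{thm:hilbert}(i).

In both cases of the corollary, Theorems~\ref{thm:hilbert}(i) and~\ref{thm:matern}(i) give
\begin{equation}\label{eq:common}
\inf_{1\le|\cC|\le k}\E\min\{1,\dist(V,\cC)\}^q\le C\{\log(4k)\}^{q/2}\,T_{k-1},
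\end{equation}
where $\dist$ refers to the norm of $\sX$. For (ii), take $k=2^h$. By \eqref{eq:common} and the Borel--Cantelli lemma, there are sets $\cC_h$ of at most $2^h$ points such that, almost surely,
\[
\dist(V,\cC_h)^q\le h^{2+q/2}\,2^{-h(a-1)}\qquad\text{for all large }h.
\]
The points with this property form a set of Hausdorff dimension at most $q/(a-1)$. Under exponential decay, intersect these sets over all integers $a\ge2$.

For (iii), fix $m$. By absolute continuity, $AV$ falls in any set of sufficiently small volume with probability at most $1/2$. Hence there is $c_m\in(0,1)$ such that any $k$ balls of radius $c_mk^{-1/m}$ in $\sX$ contain $V$ with probability at most $1/2$. The left side of \eqref{eq:common} is then at least $c_m^qk^{-q/m}/2$. Choosing $m>q/\varepsilon$ proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:gaussian}}

We write the distance kernel as a mixture of Gaussian kernels. The eigenvalues of each Gaussian kernel form a probability distribution. As in Shannon's source coding theorem, its entropy determines how many eigenvalues carry most of the mass.

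\medskip
\noindent\emph{Step 1: the mixture.} Put $\alpha=q/2$ and $\mu(du)=\alpha u^{-1-\alpha}du/\{2\Gamma(1-\alpha)\}$. Then
\[
\|x\|^q=2\int_0^\infty(1-e^{-u\|x\|^2})\,\mu(du),\qquad
\mu([u,\infty))=\frac{u^{-\alpha}}{2\Gamma(1-\alpha)}.
\]
Let $K_u$ be the operator on $L^2(P)$ with kernel $e^{-u\|s-t\|^2}$. It is positive and has trace one. With $\Pi_0$ the projection onto mean-zero functions,
\begin{equation}\label{eq:mixture}
\sK=\int_0^\infty\Pi_0K_u\Pi_0\,\mu(du).
\end{equation}
The integral converges in trace norm, because $\tr(\Pi_0K_u\Pi_0)\le\min\{1,2u\E\|V\|^2\}$. For a positive trace-class operator $A$, let $\tau_p(A)$ be the sum of its eigenvalues after the $p$th. This is the minimum of $\tr\{(I-\Pi)A\}$ over orthogonal projections $\Pi$ of rank at most $p$. Define $u_p$ by $(2c_0u_p)^{1/\beta}I_\beta=\log p$. The theorem states that $\tau_p(\sK)\sim\mu([u_p,\infty))$.

\medskip
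\noindent\emph{Step 2: entropies.} Under $N(0,\lambda)$, the kernel $e^{-u(s-t)^2}$ has geometric eigenvalues $(1-e^{-w})e^{-wl}$, $l\ge0$ \citep[Section~4.3.1]{rasmussen2006}. Computing the sum of their squares gives $\tanh(w/2)=(1+8u\lambda)^{-1/2}$, or equivalently
\begin{equation}\label{eq:mehler}
\{2\sinh(w/2)\}^{-2}=2u\lambda.
\end{equation}
Let $w_j$ correspond to $\lambda_j$. Since $\sum_je^{-w_j}\le2u\sum_j\lambda_j<\infty$, a sequence of independent geometric variables with ratios $e^{-w_j}$ has a discrete distribution. Its point masses are the nonzero eigenvalues of $K_u$. Indeed, this holds for the kernel built from the first $J$ principal coordinates of $V$. As $J\to\infty$, those operators converge to $K_u$ in Hilbert--Schmidt norm, and the point masses converge in $\ell^1$.

For $\gamma\ne1$, the R\'enyi entropy of probabilities $(\pi_l)$ is $(1-\gamma)^{-1}\log\sum_l\pi_l^\gamma$. For $\gamma=1$ it is the Shannon entropy. Let $h_\gamma(z)$ be this entropy for the geometric distribution with $2u\lambda=z$ in \eqref{eq:mehler}. Fix $\gamma_0\in(1/\beta,1)$. R\'enyi entropy decreases in $\gamma$, so for $\gamma\ge\gamma_0$ we have
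\[
0\le h_\gamma(z)\le h_{\gamma_0}(z)=\frac1{1-\gamma_0}\log\frac{(1-e^{-w})^{\gamma_0}}{1-e^{-\gamma_0w}}\le C\log(1+z^{\gamma_0}).
\]
By independence, the entropy of the spectrum of $K_u$ is $S_\gamma(u)=\sum_jh_\gamma(2u\lambda_j)$. It is bounded when $u$ is bounded. Put $n_u=(2c_0u)^{1/\beta}$. For $x>0$, the quantity $2u\lambda_{\lceil n_ux\rceil}$ is at most $Cx^{-\beta}$ and tends to $x^{-\beta}$ as $u\to\infty$. Dominated convergence gives
\begin{equation}\label{eq:entropy}
S_\gamma(u)/n_u\to J_\gamma=\int_0^\infty h_\gamma(x^{-\beta})\,dx,
\qquad\text{and}\qquad J_\gamma\to J_1\ \text{ as }\gamma\to1.
\end{equation}
To evaluate $J_1$, substitute $x=\{2\sinh(w/2)\}^{2/\beta}$. The Shannon entropy is $w/(e^w-1)-\log(1-e^{-w})$, and its derivative in $w$ is $-w\{2\sinh(w/2)\}^{-2}$. Integration by parts, with vanishing boundary terms, gives $J_1=I_\beta$.

We use two consequences of the definition of $S_\gamma$. For every $m\ge1$,
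\begin{align}
1-\tau_m(K_u)&\le\exp\bigl[(1-1/\gamma)\{\log m-S_\gamma(u)\}\bigr],&&\gamma>1,\label{eq:head}\\
\tau_m(K_u)&\le\exp\bigl[(1/\gamma-1)\{S_\gamma(u)-\log m\}\bigr],&&\gamma_0\le\gamma<1.\label{eq:rest}
\end{align}
The first is H\"older's inequality. The second holds because every eigenvalue after the $m$th is at most $(\tr K_u^\gamma/m)^{1/\gamma}$.

\medskip
\noindent\emph{Step 3: the lower bound.} Fix $\varepsilon\in(0,1)$ and put $u_\pm=(1\pm\varepsilon)u_p$. By \eqref{eq:entropy}, there are $\gamma>1$ and $\eta>0$ such that, for all large $p$, $S_\gamma(u)\ge(1+\eta)\log p$ for every $u\ge u_+$. By \eqref{eq:head}, $\tau_{p+1}(K_u)\to1$ uniformly over these $u$. Eigenvalue interlacing gives $\tau_p(\Pi_0K_u\Pi_0)\ge\tau_{p+1}(K_u)$. The variational formula for $\tau_p$ and \eqref{eq:mixture} now yield
\[
\tau_p(\sK)\ge\int_{u_+}^\infty\tau_{p+1}(K_u)\,\mu(du)\ge\{1-o(1)\}\,\mu([u_+,\infty)).
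\]

\medskip
\noindent\emph{Step 4: the upper bound.} Put $\Delta=\exp(-\sqrt{\log p})$, $M=\lfloor u_-/\Delta\rfloor$ and $m=\lfloor(p-1)/M\rfloor$. Then $\log m\sim\log p$. By \eqref{eq:entropy} and \eqref{eq:rest}, with $\gamma<1$ close to one, there is $\eta>0$ such that, for all large $p$, $\tau_m(K_v)\le p^{-\eta}$ for every $v\le u_-$. Let $\Pi$ project onto the span of the constants and the first $m$ eigenfunctions of each of $K_\Delta,K_{2\Delta},\ldots,K_{M\Delta}$. Its rank is at most $p$.

For $u\le u_-$, put $v=\Delta\lfloor u/\Delta\rfloor$. Let $g_u$ denote a feature map of the Gaussian kernel with parameter $u$. Then $t\mapsto g_v(t)\otimes g_{u-v}(t)$ is a feature map for $K_u$, and $t\mapsto g_v(t)\otimes g_{u-v}(0)$ is one for $K_v$. Their mean squared difference is at most $2(u-v)\E\|V\|^2$. Thus $K_u=AA^*$ and $K_v=BB^*$ for operators with $\|A-B\|_{\mathrm{HS}}^2\le2(u-v)\E\|V\|^2$, and so
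\[
\tr\{(I-\Pi)K_u\}\le2\tr\{(I-\Pi)K_v\}+4\min\{u,\Delta\}\E\|V\|^2.
\]
The trace on the right is zero if $v=0$, and at most $p^{-\eta}$ otherwise. For $u>u_-$ we use the bound $\tr K_u=1$. Since the range of $\Pi$ contains the constants, \eqref{eq:mixture} gives
\[
\tau_p(\sK)\le\int_0^\infty\tr\{(I-\Pi)K_u\}\,\mu(du)
\le\mu([u_-,\infty))+O(p^{-\eta}\Delta^{-\alpha}+\Delta^{1-\alpha}).
\]
The remainder is smaller than every negative power of $\log p$. Finally, $\mu([u_\pm,\infty))=(1\pm\varepsilon)^{-\alpha}\mu([u_p,\infty))$, and letting $\varepsilon\to0$ completes the proof. \qed

\end{document}
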